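# LIMITS OF APPROXIMATION FOR MAXIMIZING NONDECREASING SUBMODULAR POLYNOMIALS OF BOUNDED DEGREE

Claude

*Autonomous unpublished manuscript*

Let $z$ be a nondecreasing submodular set function with $z(\emptyset)=0$, given as a boolean polynomial of degree at most $d$. We ask how far the bound $1-1/e$ for the problem $\max\{z(S):|S|\le K\}$ can be improved in polynomial time when $d$ is fixed.

The greedy heuristic gains nothing, even for $d=2$. We show that the continuous greedy heuristic gains at least $1/(100d^2)$ and that, unless P = NP, no polynomial algorithm gains more than $O((\log d)/d^2)$. These bounds differ by a factor of order $\log d$. For two subclasses we obtain the exact order of the best gain as $d\to\infty$, again assuming P ≠ NP. It is $1/d$ for uncapacitated location problems, and $(\log d)/d^2$ for functions given as sums of nondecreasing concave polynomials in the sizes of intersections.

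*Key words:* Boolean Polynomials, Greedy Algorithm, Hardness of Approximation, Linear Programming, Submodular Set Functions.

## 1. Introduction

Nemhauser, Wolsey and Fisher [16] analyze heuristics for the problem

$$Z=\max_{S\subseteq N}\{z(S):|S|\le K\}.\tag{1.1}$$

When $z$ is submodular and nondecreasing and $z(\emptyset)=0$, as we assume throughout, they show that the greedy heuristic attains at least $(1-1/e)Z$. The constant is best possible with polynomially many function values [15]. Unless P = NP, it is also best possible for location problems [11].

One of the three classes of examples in [16] is that of boolean polynomials,

$$z(S)=\sum_{T\subseteq S}g(T).\tag{1.2}$$

The *degree* of $z$ is the largest $|T|$ with $g(T)\ne0$. Let $\mathcal P_d$ be the class of our functions that have degree at most $d$, each given by its nonzero coefficients. We take $d\ge2$. Neither impossibility result applies to $\mathcal P_d$ for fixed $d$. Yet the worst-case examples in Theorems 4.1 and 5.1 of [16] have degree two, so a bound on the degree does not help the greedy or the interchange heuristic. Here we study how much it helps other methods.

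We also consider two subclasses. The class $\mathcal L_d$ consists of the location functions

$$z(S)=\sum_{i}\max_{j\in S}c_{ij},\qquad c_{ij}\ge0,$$

with at most $d$ nonzero entries in each row of the given matrix. The class $\mathcal C_d$ consists of the *counting polynomials*, given in the form

$$z(S)=\sum_i\varphi_i(|S\cap A_i|).\tag{1.3}$$

Here $A_i\subseteq N$, and $\varphi_i$ is a polynomial of degree at most $d$ that vanishes at $0$ and is nondecreasing and concave on the integers $0,\dots,|A_i|$. All data are rational. We have $\mathcal L_d\subseteq\mathcal C_d\subseteq\mathcal P_d$.

Define the *gain* $\gamma$ of a class as the supremum of the numbers $\varepsilon$ for which some deterministic polynomial algorithm for (1.1) guarantees, on that class,

$$\frac{\text{value of approximation}}{\text{value of optimal solution}}\ge1-\frac1e+\varepsilon.$$

Our results can be summarized as follows.

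**Theorem 1.1.** *If* P ≠ NP *then, as $d\to\infty$,*

$$\gamma(\mathcal L_d)=\Theta\Big(\frac1d\Big),\qquad \gamma(\mathcal C_d)=\Theta\Big(\frac{\log d}{d^2}\Big),\qquad \frac1{100d^2}\le\gamma(\mathcal P_d)=O\Big(\frac{\log d}{d^2}\Big).$$

The lower bounds on $\gamma$ need no hypothesis, and they hold with any matroid constraint in place of $|S|\le K$. The constants in the upper bounds are large, so these bounds say nothing about small $d$.

The closest earlier result is that of Ageev and Sviridenko [1]. Their ratio $1-(1-1/d)^d$ for $\mathcal L_d$ gives $\gamma(\mathcal L_d)=\Omega(1/d)$. Theorem 1.1 shows that this order is optimal and that it does not extend to general polynomials. Feige's instances [11] have bounded degree for each fixed $\varepsilon$, but his analysis does not give degree $O(1/\varepsilon)$. For $\mathcal L_2$, Austrin and Stanković [4] give a limit on the ratio of about $0.929$ under the Unique Games Conjecture.

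Barman, Fawzi and Fermé [5] find the best ratio for (1.3) when all the $\varphi_i$ equal one sublinear function that is concave on all nonnegative integers. No nonzero polynomial has this form. Filmus, Schwartz and Smal [13] study the gain when $|N|/K$ is bounded. Deza and Hall [10] study certificates of submodularity for polynomials. We know of no earlier guarantee above $1-1/e$ for $\mathcal P_d$ with general $d$.

Section 2 collects the properties of polynomials that we need. In Section 3 we show that a location function of degree $D$ is almost a counting polynomial of degree $O(\sqrt{D\log D})$. Sections 4 and 5 analyze the continuous greedy heuristic and a linear programming approximation. Section 6 contains the hardness results.

## 2. Submodular polynomials

Let $n=|N|$ and $\rho_j(S)=z(S\cup\{j\})-z(S)$. For $x\in[0,1]^N$ put

$$F(x)=\sum_Tg(T)\prod_{j\in T}x_j,\qquad \omega_j(x)=(1-x_j)\,\partial_jF(x).$$

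If a random set $S$ contains each $j$ independently with probability $x_j$, then

$$F(x)=\mathbf E\,z(S),\qquad \partial_jF(x)=\mathbf E\,\rho_j(S-\{j\}),\qquad \omega_j(x)=\mathbf E\,\rho_j(S).$$

Taking expectations in Proposition 2.2 of [16] gives the following standard facts.

**Proposition 2.1.** *The functions $\partial_jF$ and $\omega_j$ are nonincreasing in each coordinate and have values in $[0,z(\{j\})]$. For all $T\subseteq N$,*

$$z(T)\le F(x)+\sum_{j\in T}\omega_j(x).\tag{2.1}$$

For a matroid $\mathcal M$ on $N$, given by an independence test, let $P(\mathcal M)$ be the convex hull of the incidence vectors $1_B$ of its independent sets.

**Proposition 2.2** (Pipage rounding [1, 7]). *If $F$ can be evaluated in polynomial time, then from $x\in P(\mathcal M)$ one can find, in deterministic polynomial time, an independent set $S$ with $z(S)\ge F(x)$.*

The degree enters through the next proposition. It says that a small change in all coordinates cannot destroy an incremental value. This use of Markov's inequality goes back to Nisan and Szegedy [17].

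**Proposition 2.3.** *Let $z\in\mathcal P_d$ and $0\le\sigma\le1$. If $b,w\ge0$ and $b+w\le1$ coordinatewise, then*

$$\partial_jF(b+\sigma w)\ge\big(1-(d-1)^2\sigma\big)\,\partial_jF(b),\qquad j\in N.$$

**Proof.** The polynomial $p(s)=\partial_jF(b+sw)$ has degree at most $d-1$, and $0\le p(s)\le p(0)$ on $[0,1]$. Markov's inequality for this interval gives

$$|p'|\le2(d-1)^2\max|p-p(0)/2|\le(d-1)^2p(0).$$

Integrate from $0$ to $\sigma$. ∎

## 3. Two classes of submodular polynomials

### A. Location functions

**Proposition 3.1.** *The degree of a location function is the largest number of nonzero entries in a row. Furthermore $\mathcal L_d\subseteq\mathcal C_d\subseteq\mathcal P_d$.*

**Proof.** The contribution of a row is a positive combination of the functions $\min(1,|S\cap A|)$, where $A$ runs over the level sets $\{j:c_{ij}\ge a\}$, $a>0$. In such a function the coefficient of a nonempty $T\subseteq A$ is $(-1)^{|T|+1}$. Thus no cancellation occurs, which proves the first statement.

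The first inclusion follows by interpolating $\min(1,x)$ at $0,\dots,|A|$. The second holds because a nondecreasing concave function of $|S\cap A|$ is nondecreasing and submodular. ∎

### B. Counting polynomials

Buhrman, Cleve, de Wolf and Zalka [6] show that a disjunction of $D$ variables is within $\delta$ of a polynomial of degree $O(\sqrt{D\log(1/\delta)})$. We construct their approximation from Chebyshev polynomials $T_m$, in the manner of [19]. A small quadratic term then restores monotonicity and concavity.

**Lemma 3.1.** *For $D\ge16$ there is a rational polynomial $\varphi$ of degree at most $10\sqrt{D\log_2D}$ that is nondecreasing and concave on $0,\dots,D$ and satisfies*

$$\min(1,x)\le\varphi(x)\le(1+3/D)\min(1,x),\qquad x=0,\dots,D.$$

**Proof.** Let $\delta=D^{-3}$ and $s=\lceil3\log_2D\rceil+1$, so that $s\le\min(D,\,3.5\log_2D)$. For $i=1,\dots,s$ put

$$m_i=\big\lceil\sqrt{D/i}\,\big\rceil,\qquad a_i=\frac{1-\cos(\pi/(2m_i))}{i}\le\frac{\pi^2}{8m_i^2\,i}\le\frac2D.$$

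The polynomial $T_{m_i}(1-a_ix)$ equals $1$ at $0$, vanishes at $i$, and has absolute value at most $1$ on $[0,D]$. With $m=\lceil\sqrt{Ds}\,\rceil$ define

$$p(x)=\frac{T_m(1+(s-x)/D)}{T_m(1+s/D)}\prod_{i=1}^sT_{m_i}(1-a_ix).$$

The numerator has absolute value at most $1$ on $[s,D]$. The denominator exceeds

$$\tfrac12\big(1+\sqrt{s/D}\big)^m\ge2^{s-1}\ge D^3.$$

Hence $p(0)=1$ and $|p(x)|<\delta$ for $x=1,\dots,D$. Both properties survive if we replace the nonconstant coefficients by sufficiently close rationals. The degree of $p$ is at most $3\sqrt{Ds}+s+1\le10\sqrt{D\log_2D}$.

Now let

$$\varphi(x)=1-p(x)+2\delta x(2D-x).$$

On $0,\dots,D$, the first differences of $1-p$ are at least $-2\delta$ and its second differences are at most $4\delta$. The last term has first differences at least $2\delta$ and second differences $-4\delta$. So $\varphi$ is nondecreasing and concave there. Finally, $\varphi(0)=0$, and $1\le\varphi(x)\le1+\delta+2\delta D^2\le1+3/D$ for $x=1,\dots,D$. ∎

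Replacing each $\min(1,|S\cap A|)$ by $\varphi(|S\cap A|)$ yields

**Proposition 3.2.** *Fix $D\ge16$ and $d\ge10\sqrt{D\log_2D}$. From $z\in\mathcal L_D$ one can compute in polynomial time a function $\tilde z\in\mathcal C_d$, in either form* (1.2) *or* (1.3), *such that $z\le\tilde z\le(1+3/D)z$.*

The condition on $d$ holds whenever

$$D\le\frac{d^2}{200\log_2d}.\tag{3.1}$$

## 4. The continuous greedy heuristic

In this section and the next, $Z$ is the maximum of $z$ over the independent sets of a matroid $\mathcal M$. Problem (1.1) is a special case. After deleting loops we have $z(\{j\})\le Z$ for all $j$.

The following heuristic is that of Calinescu, Chekuri, Pál and Vondrák [7], with $F$ evaluated exactly.

**The continuous greedy heuristic**

*Initialization.* Let $m=600n^2d^2$ and $x^0=0$.

*Iteration $k$ ($k=0,\dots,m-1$).* Find an independent set $B_k$ that maximizes $\sum_{j\in B_k}\omega_j(x^k)$. Set $x^{k+1}=x^k+1_{B_k}/m$.

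*Termination.* Round $x^m$ by Proposition 2.2. Call the resulting value $Z^{C}$.

It is known that one can gain over $1-1/e$ when the coordinates of $x$ are forced to become large [12, 13]. The point of the proof below is that if they stay small, the incremental values hardly decrease at all.

**Theorem 4.1.** *If $z\in\mathcal P_d$, then for every matroid*

$$Z^C\ge\Big(1-\frac1e+\frac1{100d^2}\Big)Z.$$

**Proof.** Put

$$\sigma=\frac1{6d^2},\qquad \varepsilon=\frac1{600d^2},\qquad \kappa=(1-\sigma)\big(1-(d-1)^2\sigma\big)\ge\frac56.$$

Let $x=x(t)$, $0\le t\le1$, be the piecewise linear path with $x(k/m)=x^k$. Write $B$ for the set in use at time $t$, and $f(t)=F(x(t))$. Let $T$ be an optimal set.

By Proposition 2.1, all first partial derivatives of the multilinear function $\omega_j$ lie in $[-Z,0]$. Thus $\omega_j$ does not increase during an iteration, and it falls by at most $nZ/m$. By the choice of $B_k$,

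$$\sum_{j\in B}\omega_j(x)\ge\sum_{j\in T}\omega_j(x)-\varepsilon Z.$$

Let $W(t)$ be the value earned on coordinates above $\sigma$. That is, $W(0)=0$ and

$$W'=\sum_{j\in B,\ x_j>\sigma}\partial_jF(x).$$

Since $\partial_jF=\omega_j+x_j\partial_jF$, we have, except at finitely many times,

$$f'\ge\sum_{j\in T}\omega_j(x)-\varepsilon Z+\sigma W'.\tag{4.1}$$

We bound the sum in two ways. First, (2.1) gives $f'+f\ge(1-\varepsilon)Z+\sigma W'$. Multiplying by $e^{t-1}$ and integrating yields

$$f(1)\ge(1-1/e-\varepsilon)Z+\sigma W(1)/e.\tag{4.2}$$

For the second bound let

$$b_j=\frac{\max(0,x_j-\sigma)}{1-\sigma},\qquad w_j=(1-b_j)\min(1,x_j/\sigma).$$

Then $x=b+\sigma w$, $b+w\le1$ and $1-x_j\ge(1-\sigma)(1-b_j)$. Proposition 2.3 gives $\omega_j(x)\ge\kappa\,\omega_j(b)$, and also

$$\frac{d}{dt}F(b)=\frac1{1-\sigma}\sum_{j\in B,\ x_j>\sigma}\partial_jF(b)\le\frac{W'}\kappa.$$

Applying (2.1) at $b$, we get

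$$\sum_{j\in T}\omega_j(x)\ge\kappa(Z-F(b))\ge\kappa Z-W(1).$$

Hence (4.1) implies

$$f(1)\ge(\kappa-\varepsilon)Z-W(1).\tag{4.3}$$

Adding $e$ times (4.2) to $\sigma$ times (4.3) eliminates $W(1)$ and gives

$$f(1)\ge\Big(1-\frac1e+\frac{\sigma(\kappa-1+1/e)}{e+\sigma}-\varepsilon\Big)Z.$$

Here $\kappa-1+1/e>1/5$ and $e+\sigma<2.76$. The gain is therefore at least $(1/83-1/600)/d^2>1/(100d^2)$. ∎

## 5. A linear programming approximation

For counting polynomials we can gain a further logarithm. Let $\bar\varphi_i$ be the piecewise linear function that agrees with $\varphi_i$ at $0,\dots,|A_i|$. As in [1] and [5], consider the relaxation

$$Z^{\rm LP}=\max\Big\{\sum_i\bar\varphi_i\Big(\sum_{j\in A_i}x_j\Big):x\in P(\mathcal M)\Big\}\ge Z.$$

Since the $\bar\varphi_i$ are concave, this is a linear program, and it can be solved in polynomial time. We can evaluate $F$ by computing the distribution of each $|S\cap A_i|$. Let $Z^R$ be the value obtained by rounding an optimal $x$ with Proposition 2.2.

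**Theorem 5.1.** *There are absolute constants $c,C>0$ such that*

(a) *for every $z\in\mathcal C_d$ and every matroid,*

$$Z^R\ge\Big(1-\frac1e+\frac{c\ln d}{d^2}\Big)Z^{\rm LP};$$

(b) *for all sufficiently large $d$ there are problems* (1.1) *with $z\in\mathcal C_d$ and*

$$\frac{Z}{Z^{\rm LP}}\le1-\frac1e+\frac{C\ln d}{d^2}.$$

Part (a) is proved one term at a time. Fix a term $\varphi(|S\cap A|)$ that is not identically zero. Scale it so that $\varphi(1)=1$, and let $D=|A|$. We can write

$$\bar\varphi(x)=\sum_{k=1}^Da_k\min(k,x),\qquad a_k\ge0,\qquad\sum_ka_k=1.$$

Let $\beta=1-a_1$, which is $\varphi(2)-\varphi(1)$ when $D\ge2$.

**Lemma 5.1.** *If $X$ is a sum of $D$ independent 0–1 variables and $\lambda=\mathbf EX$, then*

$$\mathbf E\,\varphi(X)\ge\Big(1-\frac1e+\frac{\max(\beta,1/D)}{30}\Big)\bar\varphi(\lambda).$$

**Proof.** For $k=1$ the familiar estimate is

$$\mathbf E\min(1,X)\ge1-\Big(1-\frac\lambda D\Big)^D\ge\Big(1-\Big(1-\frac1D\Big)^D\Big)\min(1,\lambda).$$

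The coefficient on the right is at least $1-e^{-1-1/(2D)}\ge1-1/e+1/(9D)$.

Now let $k\ge2$. For an integer $x$ we have $(x-2k)(x-2k+1)\ge0$, and so

$$\max(0,x-k)\le\frac{x(x-1)}{4k-2}.$$

Also $\mathbf EX(X-1)\le\lambda^2$. For $\lambda\le k$ it follows that $\mathbf E\min(k,X)\ge\lambda-\lambda^2/(4k-2)\ge2\lambda/3$. For $\lambda>k$ we first decrease the probabilities until their sum is $k$. In both cases

$$\mathbf E\min(k,X)\ge\tfrac23\min(k,\lambda)\ge\Big(1-\frac1e+\frac1{30}\Big)\min(k,\lambda).$$

Thus every $k$ gains at least $1/(30D)$. The terms with $k\ge2$ gain $1/30$, and they make up at least a fraction $\beta$ of $\bar\varphi(\lambda)$. ∎

The next lemma follows the lower bound argument of [6]. It uses a theorem of Coppersmith and Rivlin [9], which provides absolute constants $a,b>0$ with the following property. If $m\ge2d$ and a polynomial of degree at most $d$ has absolute value at most $1$ at $0,1,\dots,m$, then it has absolute value at most $ae^{bd^2/m}$ on $[0,m]$.

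**Lemma 5.2.** *There is an absolute constant $c'>0$ such that $\max(\beta,1/D)\ge c'(\ln d)/d^2$.*

**Proof.** Let $m=D-2$. If $m<(b+1)d^2/\ln d$, then $1/D$ is large enough. Suppose otherwise, so that $m\ge2d$.

The polynomial $p(x)=\varphi(x+1)-\varphi(x)$ has $p(0)=1$ and $0\le p(x)\le\beta$ for $x=1,\dots,m+1$. Hence $|p|\le\beta ae^{bd^2/m}$ on $[1,m+1]$. By the extremal property of Chebyshev polynomials outside an interval,

$$1=p(0)\le\beta ae^{bd^2/m}\,T_d(1+2/m)\le\beta a\exp\Big(\frac{bd^2}m+\frac{2d}{\sqrt m}\Big).$$

The exponent is at most $1+(b+1)d^2/m\le1+\ln d$. Thus $\beta\ge1/(aed)$, which suffices. ∎

**Proof of Theorem 5.1.** (a) Apply the two lemmas to each term of (1.3) at an optimal $x$, sum, and use Proposition 2.2.

(b) Let $D$ be the largest integer satisfying (3.1), and take $\varphi$ from Lemma 3.1. Let $n=DK$, and let $z(S)$ be the average of $\varphi(|S\cap A|)$ over all $D$-subsets $A$ of $N$. The point $x_j=1/D$ shows that $Z^{\rm LP}\ge1$. On the other hand,

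$$Z\le\Big(1+\frac3D\Big)\Big(1-\binom{n-K}{D}\Big/\binom nD\Big).$$

As $K\to\infty$ the right side tends to $(1+3/D)(1-(1-1/D)^D)=1-1/e+O(1/D)$. ∎

## 6. Limits on all polynomial algorithms

We return to the cardinality constraint. By Proposition 3.2 it is enough to find hard location problems with few nonzero entries in each row.

**Theorem 6.1.** *Let $D\ge2^{24}$ be a fixed power of two, and let $Q=2^{-16}D$. For problem* (1.1) *with $z\in\mathcal L_D$ it is NP-hard to distinguish between*

$$Z\ge1-\frac5Q\qquad\text{and}\qquad Z\le1-\frac1e+\frac8Q.$$

We first derive the main result from this.

**Proof of Theorem 1.1.** The lower bounds are those of [1], Theorem 5.1(a) and Theorem 4.1. The first also follows, for every matroid, from Lemma 5.1.

For the upper bound on $\gamma(\mathcal L_d)$, apply Theorem 6.1 with the largest power of two $D\le d$. For the other two, take the largest power of two satisfying (3.1) and apply Proposition 3.2. Unless P = NP, no polynomial algorithm can then guarantee a ratio above

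$$\frac{(1+3/D)(1-1/e+8/Q)}{1-5/Q}=1-\frac1e+O\Big(\frac{\log d}{d^2}\Big).\qquad∎$$

The proof of Theorem 6.1 rests on a simple fact. A random affine function on a field of $q$ elements has pairwise independent values, and it has a root with probability at least $1-1/q$. Fully independent values would include a zero with probability only about $1-1/e$.

Pairwise independence as a source of hardness is due to Austrin and Mossel [3]. Chan [8] obtained NP-hardness from it, and we use his test and his direct sum construction.

These tools concern solutions that give one value to each variable. Under a cardinality constraint a solution may instead spend its budget on many values of a few variables, chosen so that every row contains one of them. The remaining ingredients serve to defeat such solutions. We make Chan's special positions rare, we hide the values behind a random linear map, and we use fields of two sizes. Random subspaces play a related role in [14].

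### A. Label cover and a test

An instance of *label cover* is a bipartite multigraph with edge set $E$, together with a map $\pi:[\ell]\to[\ell]$ for each edge $(u,v)$. Here $[\ell]=\{1,\dots,\ell\}$, and $u$ always denotes the end on the first side. A labeling $\tau$ of the vertices satisfies the edge if $\pi(\tau(v))=\tau(u)$.

**Proposition 6.1** ([2, 18]). *For every $\zeta>0$ there is an $\ell$ for which it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which no labeling satisfies more than a fraction $\zeta$.*

We call the latter instances *$\zeta$-sound*.

Let $\mathbb F$ be a field with $q$ elements. We call its elements *positions* when we use them as indices, and we call a vector in $\mathbb F^\ell$ a *table*. Given an edge and a special position $j\in\mathbb F$, draw independent uniform tables $p,p'$ and put

$$k^j=p,\qquad k^t=p\circ\pi+(t-j)p'\quad(t\ne j).\tag{6.1}$$

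Each $k^t$ is uniform. To *add noise* is to replace every entry, independently with probability $\eta$, by a uniform element of $\mathbb F$.

The following lemma is essentially Chan's [8]. We prove it because we need it for arbitrary bounded functions.

**Lemma 6.1.** *Let the instance be $\zeta$-sound and fix $j\in\mathbb F$. For each position $t$ and vertex $v$ let $f_{t,v}:\mathbb F^\ell\to[-1,1]$, and suppose that every $f_{j,u}$ has mean zero. Draw a uniform edge $(u,v)$, draw tables by* (6.1), *and add noise. Then*

$$\Big|\mathbf E\,f_{j,u}(k^j)\prod_{t\ne j}f_{t,v}(k^t)\Big|\le q^2\eta^{-3/2}\zeta^{1/2}.$$

**Proof.** Absorb the noise into the functions by averaging. For $I\subseteq[\ell]$ let $\mathbf E_If$ be the average of $f$ over the entries in $I$. Put $\Delta_If=f-\mathbf E_If$ and ${\rm Inf}_I(f)=\|\Delta_If\|_2^2$. The Fourier expansion gives

$${\rm Inf}_I(f)\le\sum_{i\in I}{\rm Inf}_i(f),\qquad\sum_{i=1}^\ell{\rm Inf}_i(f)\le\max_{s\ge0}s(1-\eta)^{2s}\le\frac1\eta.\tag{6.2}$$

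Fix the edge and drop the vertices from the notation. Replace the entries in the argument of $f_j$, one at a time, by fresh uniform elements. After all replacements the expectation is zero. The replacement of entry $i$ decreases it by

$$\mathbf E\Big[\Delta_if_j\cdot\prod_{t\ne j}f_t(k^t)\Big],\tag{6.3}$$

where the $i$th entry of the argument of $f_j$ is still $p_i$.

Let $I=\pi^{-1}(i)$ and write $f_t=\mathbf E_If_t+\Delta_If_t$. Order the positions and expand the product. For any single $t\ne j$, the entries of $k^t$ in $I$ are uniform and independent of $p$ and of the entries of $p'$ outside $I$. So the terms with at most one factor $\Delta_If_t$ contribute zero to (6.3).

Group the other terms by the first two positions $t,t'$ that carry such a factor. Each group sums to $\Delta_If_t\cdot\Delta_If_{t'}$ times a quantity of absolute value at most $1$. The argument of $f_j$ is independent of $k^t$. By the Cauchy–Schwarz inequality, the group therefore contributes at most

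$$\big({\rm Inf}_i(f_j)\,{\rm Inf}_I(f_t)\,{\rm Inf}_I(f_{t'})\big)^{1/2}$$

in absolute value. By Cauchy–Schwarz again and (6.2), the sum of these bounds over $i$ is at most $(\Gamma_t/\eta)^{1/2}$, where

$$\Gamma_t=\sum_i{\rm Inf}_i(f_j)\,{\rm Inf}_{\pi^{-1}(i)}(f_t).$$

Now label the vertices independently. Give $u$ the label $i$ with probability at least $\eta\,{\rm Inf}_i(f_{j,u})$, and give $v$ the label $i$ with probability at least $\eta\,{\rm Inf}_i(f_{t,v})$. By (6.2) this is possible, and an edge is satisfied with probability at least $\eta^2\Gamma_t$. Hence the average of $\Gamma_t$ over the edges is at most $\zeta/\eta^2$. Concavity of the square root and summation over $t,t'$ finish the proof. ∎

### B. The location problem

Choose constants in the following order. Let $\varepsilon=D^{-5}$, take an integer $r$ with $D^D(1-\varepsilon)^r\le1/(2D)$, and let $\eta=1/(D^2r)$. Then take $\zeta$ with

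$$D^{D+2}\eta^{-3/2}\zeta^{1/2}\le\frac1{2D},$$

and take $\ell$ from Proposition 6.1. Let $G$ be the vector space with $D$ elements over the two-element field.

*The columns.* A *context* is an $r$-tuple $w$ of vertices. To draw a random context, choose for each $i$ independently a uniform edge $(u,v)$, and let $w_i=u$ with probability $\varepsilon$ and $w_i=v$ otherwise. Also draw a uniform $h=(h_1,\dots,h_r)\in(G^\ell)^r$.

The probability of each pair $(w,h)$ is a multiple of $1/K$, where

$$K=(|E|/\varepsilon)^rD^{r\ell}.$$

Make $K\Pr(w,h)$ copies of the pair, and call the copies *variables*. There are $K$ variables, and a uniform variable carries a pair with the distribution just described. The columns are the pairs $(V,g)$ with $V$ a variable and $g\in G$. The number of columns to be chosen is $K$.

*The rows.* Let $q\in\{Q,Q/4\}$ and let $\mathbb F$ be the field with $q$ elements. A random *row of order $q$* is a set of columns drawn as follows.

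*Step 1.* For $i=1,\dots,r$ independently, draw a uniform edge $(u_i,v_i)$ and an element $j_i\in\mathbb F\cup\{*\}$, with $\Pr(j_i=t)=\varepsilon$ for each $t\in\mathbb F$. Position $t$ receives the context $w^t$, where $w^t_i=u_i$ if $j_i=t$ and $w^t_i=v_i$ otherwise.

*Step 2.* For each $i$ independently, draw tables $k^t_i$, $t\in\mathbb F$. If $j_i=*$, they all equal one uniform table. Otherwise they are given by (6.1) for the $i$th edge, with $j=j_i$. Add noise to all tables, and let $k^t=(k^t_1,\dots,k^t_r)$.

*Step 3.* Draw independent uniform $c_0,c_1\in\mathbb F$. Position $t$ receives the target $c^t=c_0+c_1t$.

*Step 4.* Each position, holding $(w,k,c)$, acts independently as follows.

- It draws a uniform $o\in\mathbb F^r$. It adds $o_i$ to every entry of $k_i$ and adds $\sum_io_i$ to $c$, obtaining $k'$ and $c'$.
- It draws a uniform surjective additive map $\Lambda:G\to\mathbb F$, then a uniform $h$ with $\Lambda h=k'$ entrywise, and then a uniform copy $V$ of $(w,h)$.
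- It puts into the row the $D/q$ columns $(V,g)$ with $\Lambda g=c'$.

Given Step 1, each $k^t$ is uniform. Hence at every position, and for both orders, $V$ is a uniform variable.

Choose each of the two orders with probability $1/2$, and let $z(S)$ be the probability that the row meets $S$. A row has at most $D$ columns. Entering the probability of each possible row in its columns gives a matrix for $z$, so $z\in\mathcal L_D$. Since $D$, $r$ and $\ell$ are constants, the matrix can be written down in polynomial time.

**Proposition 6.2.** *If a labeling $\tau$ satisfies all edges, then $Z\ge1-5/Q$.*

**Proof.** For each variable $V$, carrying $(w,h)$, choose the column $(V,g)$ with $g=\sum_ih_i(\tau(w_i))$. Position $t$ supplies a chosen column exactly when

$$\sum_ik^t_i(\tau(w^t_i))=c_0+c_1t.\tag{6.4}$$

Before noise is added, each term on the left is an affine function of $t$. This is clear if $j_i=*$. Otherwise the term equals $p(\tau(u_i))+(t-j_i)p'(\tau(v_i))$ for every $t$.

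The noise touches one of the $qr$ relevant entries with probability at most $qr\eta\le1/q$. The slopes of the two sides agree with probability $1/q$. If neither happens, (6.4) has a solution. So a row of order $q$ is met with probability at least $1-2/q$. The average over the two orders is $1-5/Q$. ∎

### C. The value of an arbitrary solution

From now on the instance is $\zeta$-sound and $|S|\le K$. Let $s(V)$ be the number of columns of $S$ that belong to $V$. For a uniform variable we have $\mathbf Es\le1$.

For an order $q$ define

$$y_q(V)=\min\{1,s(V)/q\},\qquad b_q(w)=\mathbf E[y_q(V)\mid w].$$

Let $a_q(w,k)$ be the probability that a position holding $w$, $k$ and a uniform target supplies a column of $S$. Let $\alpha_q(w)$ be its average over uniform $k$. Given $V$ and $\Lambda$, a uniform target selects a column of $S$ with probability at most $y_q(V)$, so $\alpha_q\le b_q$.

Finally put

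$$\theta_q=(1-b_q)\,e^{b_q-\alpha_q},\qquad L_q=q\,\mathbf E(1-\theta_q).$$

Then $0\le\theta_q\le1$, and $e^x\ge1+x$ gives

$$1-\theta_q\le b_q^2+(1-b_q)\alpha_q\le b_q.\tag{6.5}$$

In particular $L_q\le1$.

**Lemma 6.2.** *The probability $U_q$ that a row of order $q$ misses $S$ satisfies*

$$U_q\ge\frac{2-L_q}e-e\sqrt{q/D}\;q\,\mathbf Ey_q^2-\frac3q.$$

**Proof.** We omit the subscript $q$. We remove in turn the dependence among the targets, the tables and the contexts.

(i) *The targets.* Let $\mu(w,k,c)$ be the probability that a position holding $(w,k,c)$ supplies no column of $S$. Then $U=\mathbf E\prod_t\mu(w^t,k^t,c^t)$. Expand

$$\mu(w,k,c)=\sum_\chi\mu_\chi(w,k)\chi(c)$$

in the additive characters of $\mathbb F$. These take the values $\pm1$, and $|\mu_\chi|\le1$. The coefficient of the trivial character is $1-a(w,k)$.

Because of the shift $o$ in Step 4, adding $x\in\mathbb F$ to all entries of one table $k_i$ multiplies $\mu_\chi$ by $\chi(x)$. For nontrivial $\chi$, therefore, $\mu_\chi$ has mean zero in each table separately.

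Consider a term of the expanded product in which some position $j$ has a nontrivial character. Except with probability $(1-\varepsilon)^r$, there is an $i$ with $j_i=j$. Condition on $j_1,\dots,j_r$ and take the first such $i$. Condition also on the targets, and on the edges and tables for all other indices. Lemma 6.1 bounds the absolute value of the remaining expectation by $q^2\eta^{-3/2}\zeta^{1/2}$.

There are fewer than $D^D$ such terms. By the choice of $r$ and $\zeta$,

$$U\ge\mathbf E\prod_t\big(1-a(w^t,k^t)\big)-\frac1D.\tag{6.6}$$

(ii) *The tables.* Let $B(w,k)=\mathbf E[y(V)\mid w,k]$, so that $a\le B\le1$. We claim that, for a random context and uniform $k$,

$$\mathbf E(B-b)^2\le\frac qD\,\mathbf Ey^2.\tag{6.7}$$

Fix $w$, and let $\bar y(h)$ be the average of $y$ over the copies of $(w,h)$. Conditioning $\bar y$ on $\Lambda$ and $\Lambda h$ retains exactly those characters of $h$ whose components all are trivial on $\ker\Lambda$. A nontrivial character of $G$ is trivial on $\ker\Lambda$ with probability $(q-1)/(D-1)\le q/D$. By Parseval's identity, this conditional expectation has variance at most $(q/D)\,\mathbf E\bar y^2$. The function $B$ is obtained from it by further averaging over $\Lambda$ and $o$. This proves (6.7).

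Let $\psi(x)=(1-x)e^x$. On $[0,1]$ it decreases from $1$ to $0$, and $|\psi'(x)|\le ex$. Thus

$$\psi(a)\ge\psi(B)\ge\psi(b)-\frac e2\,|B^2-b^2|.$$

Using a subscript $t$ for evaluation at position $t$, we obtain

$$\prod_t(1-a_t)=e^{-\sum_ta_t}\prod_t\psi(a_t)\ge e^{-\sum_ta_t}\prod_t\psi(b_t)-\frac e2\sum_t|B_t^2-b_t^2|.$$

By (6.7) and Cauchy–Schwarz,

$$\mathbf E|B^2-b^2|\le\|B-b\|_2\,\|B+b\|_2\le2\sqrt{q/D}\;\mathbf Ey^2.$$

Given Step 1, the $b_t$ are fixed and $a_t$ has mean $\alpha(w^t)$. Jensen's inequality now yields

$$\mathbf E\prod_t(1-a_t)\ge\mathbf E\prod_t\theta(w^t)-e\sqrt{q/D}\;q\,\mathbf Ey^2.\tag{6.8}$$

(iii) *The contexts.* Fix the $r$ edges. Let $\bar\theta$ be the conditional mean of $\theta(w^t)$, which is the same for all $t$.

We may generate $j_i$ by drawing a uniform *candidate* in $\mathbb F$, keeping it with probability $q\varepsilon$, and otherwise putting $j_i=*$. Given the candidates, the contexts $w^t$ are independent. Let $\tilde\theta_t$ be the mean of $\theta(w^t)$ given the candidates.

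Expand $\theta(w^t)$ in the orthonormal basis of products of the variables

$$\xi_i=\frac{1[j_i=t]-\varepsilon}{\sqrt{\varepsilon(1-\varepsilon)}}.$$

The conditional means of the $\xi_i$ given the candidates are independent. They have mean zero and variance $\varepsilon(q-1)/(1-\varepsilon)\le q\varepsilon$. Hence $\mathbf E(\tilde\theta_t-\bar\theta)^2\le q\varepsilon$, and

$$\mathbf E\prod_t\theta(w^t)=\mathbf E\prod_t\tilde\theta_t\ge\bar\theta^{\,q}-q\sqrt{q\varepsilon}\ge\bar\theta^{\,q}-\frac1D.$$

Finally we average over the edges. Since $0\le L\le1$,

$$\mathbf E\,\bar\theta^{\,q}\ge(1-L/q)^q\ge e^{-L}(1-L^2/q)\ge\frac{2-L}e-\frac1q.$$

Together with (6.6) and (6.8), this proves the lemma. ∎

The error term in Lemma 6.2 can be large only if $S$ puts many columns on the same variables. The next lemma shows that such columns overlap, and the overlap will pay for the error.

**Lemma 6.3.** $\ \mathbf Es-q\,\mathbf E\alpha_q\ge\frac14\big(q\,\mathbf Ey_q^2-1/q\big)$.

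**Proof.** Suppose that $k$ and the target are uniform. Then, independently of $V$, the elements $g$ supplied by a position form a uniform coset of a uniform subspace of index $q$ in $G$. We may draw this coset as the union of a uniform pair of distinct cosets of a uniform subspace of index $2q$.

If $m$ of these $2q$ smaller cosets contain a $g$ with $(V,g)\in S$, the position supplies a column of $S$ with probability

$$\frac mq-\frac{m(m-1)}{2q(2q-1)}.$$

This is nondecreasing in $m$, and $m\le s(V)$. So for $s(V)\le q$ the probability is at most

$$\frac{s(V)}q-\frac14\Big(y_q(V)^2-\frac{y_q(V)}q\Big).$$

The same bound holds for $s(V)>q$: apply it to $q$ of the columns, and add $1/q$ for each of the others. Now average over $V$, multiply by $q$, and use $\mathbf Ey_q\le1/q$. ∎

**Proof of Theorem 6.1.** By Propositions 6.1 and 6.2, it remains to show that $z(S)\le1-1/e+8/Q$.

Let $\bar s(w)=\mathbf E[s(V)\mid w]$, and note that $q\alpha_q\le qb_q\le\bar s$ for both orders. We claim that at every context

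$$Q(1-\theta_Q)+\frac Q4(1-\theta_{Q/4})\le2\bar s-\frac12(\bar s-Q\alpha_Q).\tag{6.9}$$

By (6.5), the first term on the left is at most $\bar s-(1-b_Q)(\bar s-Q\alpha_Q)$, and the second is at most $\min(\bar s,Q/4)$. If $b_Q\le1/2$, the claim follows at once. If $b_Q>1/2$, then $\bar s>Q/2$. The left side is then at most $3\bar s/2$, and the claim follows again.

Put $Y=Q\,\mathbf Ey_Q^2$. Averaging (6.9) and applying Lemma 6.3 gives

$$L_Q+L_{Q/4}\le2-\frac Y8+\frac1{8Q}.$$

We have $\sqrt{Q/D}=1/256$ and $y_{Q/4}\le4y_Q$. So the middle terms in Lemma 6.2 for the two orders are at most $eY/256$ and $2eY/256$. Therefore

$$U_Q+U_{Q/4}\ge\frac2e+\Big(\frac1{8e}-\frac{3e}{256}\Big)Y-\frac{16}Q\ge\frac2e-\frac{16}Q.$$

Since $z(S)=1-\frac12(U_Q+U_{Q/4})$, the proof is complete. ∎

## 7. Future work

We have not determined the exact order of $\gamma(\mathcal P_d)$; a factor of order $\log d$ remains. By Theorem 5.1, a stronger hardness result cannot come from instances supplied in the form (1.3).

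Our algorithmic bounds also use monotonicity. It would be of interest to know the corresponding rates for nonnegative submodular polynomials that may decrease, a class that begins at degree two with the cut functions of [16].
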